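# On the Optimal Convergence of Quantized Parallel SGD for Serverless Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. proved that quantized parallel restarted SGD converges at rate $O(1/\sqrt{NM})$ on non-convex objectives, with $M$ workers and $N$ rounds, in the All-Reduce (AR) and Gossip paradigms. In their leading term, the quantization variance multiplies both the gradient noise and the data heterogeneity. For the AR paradigm, under the same assumptions, we give a faster algorithm and a lower bound for all randomized algorithms. At all sufficiently high accuracies the two match up to a universal constant, in the worst case over unbiased quantizers. For the Gossip paradigm, let $q$ be the second-moment factor of the quantizer, $\chi$ the inverse spectral gap and $\nu$ the largest edge weight. Using shared random seeds, we reduce the communication cost of a gradient step from $\tilde O(q\sqrt\chi)$ to $\tilde O(q+\sqrt\chi+q\sqrt{\chi\nu})$ rounds. This is worst-case optimal up to logarithms when $\chi\nu\ge4$. Neither algorithm restricts the quantization level.

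**Keywords:** Distributed Machine Learning · Non-convex Optimization · Quantization · Lower Bounds.

## 1 Introduction

Serverless learning lets $M\ge2$ workers train one model without a coordinator. Worker $m$ samples from its own distribution $\mathcal D_m$, and the common goal is

$$\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x,\xi).\tag{1}$$

We call an output $\hat x$ *$\varepsilon$-stationary* if $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

In the AR paradigm a message reaches all workers, while in the Gossip paradigm it reaches only neighbours. For both paradigms, Wu et al. [31] analysed Quantized-PR-SGD, which computes $K$ stochastic gradients and sends one quantized vector per round. Let $L$ be the smoothness, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $\kappa^2$ the heterogeneity and $q-1$ the relative variance of the quantizer. For small $\varepsilon$, their Theorem 1 and Corollary 1 give

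$$N=O\Big(\frac{L\Delta\,(q\sigma^2+(q-1)\kappa^2)}{M\varepsilon^4}\Big)$$

rounds in the AR paradigm. Their Gossip theorem also needs a quantizer that becomes finer as the spectral gap shrinks.

Later methods removed $q$ and $\kappa$ from the $\varepsilon^{-4}$ term. The price of quantization then lies in the other terms, which dominate under strong compression. We determine that price. Put

$$B=\frac{\sigma^2}{MK\varepsilon^2},\qquad H=\min\Big\{M,\,1+\frac{\kappa^2}{\varepsilon^2}\Big\},\qquad \Lambda=1+B+\sqrt{qB}+\frac{q\sqrt H}{M}.\tag{2}$$

The contributions are the following.

- **A faster AR algorithm.** After a one-time start-up, $O(\Lambda L\Delta/\varepsilon^2)$ rounds suffice. The closest earlier bound we know for heterogeneous data [5] has $1+B+(q^2B)^{1/3}+q/\sqrt M$ in place of $\Lambda$. We improve both terms that contain $q$.
- **A matching lower bound.** If $\kappa$ exceeds a constant multiple of $\varepsilon$, every randomized algorithm needs $\Omega(\Lambda L\Delta/\varepsilon^2)$ rounds. Local updates are allowed, each $F_m$ is $L$-smooth, and no logarithm is lost. We also settle the case $\kappa=0$.
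- **A faster Gossip algorithm.** We attain $B+\tilde O(q+\sqrt\chi+q\sqrt{\chi\nu})$ in place of $\Lambda$, and prove a lower bound that matches it up to logarithms when $\chi\nu\ge4$.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat the two paradigms. Section 6 compares the bounds, and Section 7 lists what remains open. All proofs are in Appendix A.

## 2 Related Work

**Compression with global aggregation.** DIANA [21] quantizes the difference between a gradient and a learned shift. MARINA [9] and DASHA [29] quantize increments and obtain the factor $1+q/\sqrt M$ for exact gradients. For stochastic gradients, SCALLION [12] allows arbitrary heterogeneity, while NEOLITHIC [11] and EF21-SGDM [8] keep $q$ out of the leading term. Shadowheart SGD [28] attains $1+B+\sqrt{qB}+q/M$ for homogeneous data. M4 [5] treats heterogeneous data with the weaker bound quoted above. Iosub and Levy [13] study convex objectives with smooth samples.

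Our AR method combines a shift as in [21], momentum as in [8,5], the correction step of [29] and the forgetting step of STORM [7]. A heterogeneity term of order $\varepsilon^{-3}$, like ours, is known for client sampling [22].

**Compression with gossip.** CHOCO-Gossip [15], MoTEF [14] and CED-EF [1] allow arbitrary compression levels. Chebyshev gossip [25], run over the nearly exact transmissions of [11], averages in $\tilde O(q\sqrt\chi)$ rounds. Ascent-gossip [33] also combines compression with a Chebyshev recursion. The closest work is that of Kovalev et al. [16], who identified the parameter $\chi\nu$. With a separate quantization for each neighbour, their method averages in $\tilde O(q+\chi+q\chi\nu)$ rounds. Tyurin [27] studies a different model, with edge bandwidths and routing.

We apply the Katyusha scheme [3], whose use with compression goes back to [18]. Decoding with the receiver's vector as side information appears in [19,20]. Our decoder is built from random Fourier features [24].

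**Lower bounds.** We follow the zero-chain method of [6,4], including its soft projection and gating. Peng et al. [23] spread each hidden direction over many components to obtain finite-sum lower bounds under individual smoothness. We use the same idea, with orthogonal shares. For $\kappa=0$, the choice between cooperating and working alone appears in [30] without compression, and in [26] up to logarithms for random sparsification. Lower bounds for restricted classes of compressed methods are in [11,28]. The erasure compressor comes from [15] and is used for lower bounds in [32].

## 3 Preliminary

### 3.1 Parallel Restarted Computation

All workers start from $x_1=0$. A round has two steps:

- **Step 1:** Each worker queries at most $K$ stochastic gradients, at adaptively chosen points and with fresh independent samples.
- **Step 2:** Each worker chooses $v\in\mathbb R^d$ and broadcasts $Q(v)$. The sender and its neighbours see the same message.

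In the AR paradigm all workers are neighbours. Both algorithms of [31] fit this model. An *$R$-batch gradient* is the average of $KR$ stochastic gradients at one point, and takes $R$ rounds.

### 3.2 Quantization

Calls to $Q$ use independent randomness and satisfy

$$\mathbb EQ(v)=v,\qquad \mathbb E\|Q(v)\|^2\le q\|v\|^2.\tag{3}$$

The $s$-level quantizer $Q_s$ of [2], used in [31], satisfies (3) with $q=1+d/(4s^2)$. The *erasure compressor* also satisfies (3). It returns $qv$ with probability $1/q$, and $0$ otherwise.

We use the multi-step compression of [11,10]. Set $z_0=0$ and $z_{i+1}=z_i+Q(v-z_i)/q$. After $r$ rounds, the sender and its neighbours all know

$$Q^{[r]}(v)=\frac{z_r}{1-(1-1/q)^r}.$$

**Lemma 1.** *$Q^{[r]}(v)$ is unbiased, and*

$$\mathbb E\|Q^{[r]}(v)-v\|^2\le w_r\|v\|^2,\qquad w_r:=\frac1{e^{r/q}-1}\le\frac qr.$$

### 3.3 Notation

- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|X\|_A^2=\langle X,AX\rangle$.
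- A superscript $(m)$ marks a vector of worker $m$. These vectors form the rows of $M\times d$ matrices.
- $\bar X$ replaces each row of $X$ by the mean row $\bar x$, and $X_\perp=X-\bar X$.
- $O,\Omega,\Theta$ hide universal constants, and $\tilde O$ also hides logarithms.

## 4 Filtered Quantized SGD

The error of a quantizer is proportional to its input. We therefore split each batch gradient into a slowly varying part $h$ and a residual $r$, and send them differently. The slow part has a public copy $c$. One iteration consists of:

- **(Compute):** form a batch gradient and its residual from $h$.
- **(Push):** broadcast the residual and a correction to $c$.
- **(Aggregate):** step along the average of the public copies and the quantized residuals.
- **(Update):** move $h$ at rate $b$, and let the error of $c$ decay at rate $a=b^2$.

The noise in a quantized residual affects only one gradient estimate. The noise in a correction lasts for about $1/a$ iterations, but the residual enters it with weight $b$. The choice $a=b^2$ makes these two costs equal.

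**Algorithm 1: FQ-SGD with AR paradigm (Worker $m$)**

*Input:* integers $T\ge1$, $R\ge8q/M$ and $R_0\ge R$. Set $a=2q/(MR)$ and $b=\sqrt a$. Set $\vartheta=1$ if $R\ge3q/\sqrt M$, and $\vartheta=0$ otherwise.

1. Compute an $R$-batch gradient $h_0^{(m)}$ at $x_1$. Broadcast $c_0^{(m)}=Q^{[R_0]}(h_0^{(m)})$.
2. For $t=1,\dots,T$:
   - Compute an $R$-batch gradient $u_t^{(m)}$ at $x_t$. Set $r_t^{(m)}=u_t^{(m)}-h_{t-1}^{(m)}$.
   - Broadcast $p_t^{(m)}=Q^{[R]}(r_t^{(m)})$.
   - Broadcast $s_t^{(m)}=Q^{[R]}\big(br_t^{(m)}+a(h_{t-1}^{(m)}-\vartheta c_{t-1}^{(m)})\big)$.
   - Set $g_t=\frac1M\sum_j(c_{t-1}^{(j)}+p_t^{(j)})$ and $x_{t+1}=x_t-g_t/(2L)$.
   - Set $h_t^{(m)}=h_{t-1}^{(m)}+br_t^{(m)}$, and $c_t^{(j)}=(1-a+a\vartheta)c_{t-1}^{(j)}+s_t^{(j)}$ for all $j$.

The algorithm uses $N=R+R_0+3RT$ rounds and never sends an unquantized vector. We analyse it under the assumptions of [31].

**Assumption 1.** *Each $F_m$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$. Stochastic gradients are unbiased, and for all $m$ and $x$,*

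$$\mathbb E\|\nabla f_m(x,\xi)-\nabla F_m(x)\|^2\le\sigma^2,\qquad\frac1M\sum_{j=1}^M\|\nabla F_j(x)-\nabla F(x)\|^2\le\kappa^2.$$

**Theorem 1.** *Under Assumption 1 and (3), Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\frac{6L\Delta}T+\frac{2\sigma^2}{MKR}+\frac{11q\sigma^2}{MKR^2}+\frac{10(1-\vartheta)q^2\kappa^2}{M^2R^2}+\frac{2w_{R_0}\kappa^2}{M}.\tag{4}$$

The output is a uniformly random iterate. Tuning the three integers gives the round complexity. Let $\Lambda_1=(1+\sigma^2/\varepsilon^2)/K$.

**Corollary 1.** *Let $\varepsilon^2\le L\Delta$. With suitable inputs, Algorithm 1 finds an $\varepsilon$-stationary point in*

$$N=O\Big(\Lambda\frac{L\Delta}{\varepsilon^2}+q\log\Big(1+\frac{\kappa^2}{M\varepsilon^2}\Big)\Big)\tag{5}$$

*rounds. If $\kappa\le\varepsilon/(2\sqrt M)$, SGD on one worker finds one in $O(1+\Lambda_1L\Delta/\varepsilon^2)$ rounds.*

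The lower bound covers every algorithm in the model of Section 3.1. Workers may share randomness, and the output may depend on the final states of all workers.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Fix any parameters with $L\Delta\ge C\sqrt H\varepsilon^2$, and let $Q$ be the erasure compressor. For some dimension $d$, every $N$-round algorithm that finds an $\varepsilon$-stationary point on all instances satisfying Assumption 1 has*

$$N\ge c\min\{\Lambda,\Lambda_1\}\frac{L\Delta}{\varepsilon^2}.$$

*If also $\kappa\ge C\varepsilon$, then $N\ge c\Lambda L\Delta/\varepsilon^2$.*

**Optimality.** Suppose that $L\Delta/\varepsilon^2\ge C\sqrt H\log(e+\kappa^2/(M\varepsilon^2))$. The second term of (5) is then dominated by the first, and the minimax number of rounds is

$$\Theta\Big(\Lambda\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ if }\kappa\ge C\varepsilon,\qquad\Theta\Big(1+\min\{\Lambda,\Lambda_1\}\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ if }\kappa\le\frac{\varepsilon}{2\sqrt M}.$$

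For any fixed problem parameters, one of these cases applies to all small enough $\varepsilon$.

**Linear Speedup.** Apart from the start-up, (5) corresponds to a squared gradient norm of order

$$\sqrt{\frac{L\Delta\sigma^2}{MKN}}+\Big(\frac{qL^2\Delta^2\sigma^2}{MKN^2}\Big)^{1/3}+\Big(1+\frac qM\Big)\frac{L\Delta}N+\min\Big\{\Big(\frac{q\kappa L\Delta}{MN}\Big)^{2/3},\frac{qL\Delta}{\sqrt MN}\Big\}.$$

Every term that contains $q$ decreases with $M$.

**Effect of $K$.** When $\kappa\ge C\varepsilon$, the optimal complexity depends on $K$ only through $B$. In the worst case, local model updates gain at most a constant factor over batching.

## 5 Extension: Quantized SGD with Gossip Paradigm

Workers $i\ne j$ are now neighbours when $W_{ij}>0$, for a given mixing matrix $W$.

**Assumption 2 (Spectral gap).** *$W$ is symmetric and doubly stochastic, and $\rho=\max\{|\lambda_2(W)|,|\lambda_M(W)|\}<1$.*

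Put

$$\chi=\frac1{1-\rho},\qquad\nu=\max_{i\ne j}W_{ij},\qquad\Gamma=q+\sqrt\chi+q\sqrt{\chi\nu}.$$

**Assumption 3 (Shared seeds).** *Each sender shares a source of random numbers with its neighbours, independent across senders. In addition, either (a) a scalar can be sent exactly in one round, or (b) $Q(v)=Sv$ for a random matrix $S$ drawn from that source.*

The quantizer of [31] satisfies (a), since $Q_s(te_1)=te_1$. Here, as in the analysis of [31], the transmitted norm is treated as exact. Random sparsification and erasure satisfy (b). The only addition to the setting of [31] is therefore the shared seed.

Averaging over neighbours reduces quantization variance by the factor $\nu$. To keep this gain under acceleration, we make the variance proportional to the differences across edges. The next lemma does so with one broadcast for all neighbours.

**Lemma 2 (Difference decoding).** *Let Assumption 3 hold and let $0<\eta\le1$. A worker holding $v$ can broadcast for $O(\log(2/\eta))$ rounds so that every neighbour, holding its own vector $v'$, can compute $\mathsf D(v,v')$ with*

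$$\mathbb E\,\mathsf D(v,v')=v-v',\qquad\mathbb E\|\mathsf D(v,v')\|^2\le600q\big(\|v-v'\|^2+\eta\|v\|^2\big).$$

We reduce averaging to linear systems in $A=(1+\mu)I-W$, where $\mu=1/\chi$. The decoder uses $\eta=\mu$, and the other parameters are

$$\ell=1200q\nu,\quad\beta=\frac1{2+8\ell},\quad\theta=4\beta\ell,\quad n=\lceil q\rceil,\quad h=1+n\theta,$$

$$\tau=\min\{\tfrac12,\sqrt{h\beta\mu}\},\quad S=n\Big\lceil\frac{16h}{n\tau}\Big\rceil,\quad r=\Big\lceil q\ln\Big(1+\frac{32}{\mu\tau}\Big)\Big\rceil.$$

On matrices, $Q^{[r]}$ acts row by row. Each row of its output is known to that worker's neighbours.

**Algorithm 2: Difference-Decoded SGD**

*Input:* integers $T,R\ge1$ and a precision $\delta\in(0,1)$.

**Main loop.** Set $X_1=0$. For $t=1,\dots,T$, worker $m$ computes an $R$-batch gradient $U_t^{(m)}$ at $X_t^{(m)}$. Then set $X_{t+1}=\mathrm{Average}(X_t-U_t/(2L))$.

**Average$(Y)$.** Repeat the following $\lceil\log_{8/5}(1/\delta)\rceil$ times, then return $Y$.

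1. Set $Z=0$. Repeat $Z\leftarrow Z+\mathrm{Solve}(Y-AZ)$ a total of $\lceil\log_2(32\chi/\delta)\rceil$ times.
2. Set $Y\leftarrow Y-(I-W)Z$.

**Solve$(Y)$.** Set $P_0=Z_0=\tilde P=C=0$. For $k=0,\dots,S-1$:

1. If $k$ is a positive multiple of $n$, set $\tilde P=\frac1n\sum_{i=k-n+1}^kP_i$ and broadcast $C=Q^{[r]}(\tilde P)$.
2. Set $X=\tau Z_k+\theta\tilde P+(1-\tau-\theta)P_k$ and $E=X-C$.
3. Each worker broadcasts its row of $E$ by Lemma 2. Worker $m$ forms
$$\hat G^{(m)}=\mu X^{(m)}-Y^{(m)}+\sum_{j\ne m}W_{mj}\big[C^{(m)}-C^{(j)}-\mathsf D(E^{(j)},E^{(m)})\big].$$
4. Set $P_{k+1}=X-\beta\hat G$ and $Z_{k+1}=Z_k-(\beta/\tau)\hat G$.

Broadcast and return $Q^{[r]}\big(\frac1S\sum_{k=1}^SP_k\big)$.

Every output of Solve is broadcast, so the products $AZ$ and $(I-W)Z$ in Average need no further communication.

**Theorem 3.** *Let Assumptions 1–3 and (3) hold, and let $\delta\le\min\{1/(6T^2),1/M\}$. Algorithm 2 uses $TR+O(T\Gamma\log^3(\chi/\delta))$ rounds, and*

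$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{6L\Delta}T+\frac{3\sigma^2}{MKR}+3\delta\kappa^2.\tag{6}$$

**Corollary 2.** *Let $\varepsilon^2\le L\Delta$. Take $T=\lceil18L\Delta/\varepsilon^2\rceil$, $R=1+\lfloor9B\rfloor$ and $1/\delta=6T^2+M+9\kappa^2/\varepsilon^2$. Then a uniformly random $\bar x_t$ is $\varepsilon$-stationary, and*

$$N=O\Big(\big(B+\Gamma\log^3(\chi/\delta)\big)\frac{L\Delta}{\varepsilon^2}\Big).$$

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $0<\nu_0\le1/4$, $\chi_0\nu_0\ge4$, $\kappa\ge C\varepsilon$ and $L\Delta\ge C\varepsilon^2$. For all $q,K,\sigma$ there are $M$, $d$ and a matrix $W$ with $\chi\le\chi_0$ and $\nu\le\nu_0$ on which, with the erasure compressor, every algorithm needs*

$$N\ge c\big(B+q+\sqrt{\chi_0}+q\sqrt{\chi_0\nu_0}\big)\frac{L\Delta}{\varepsilon^2}$$

*rounds to find an $\varepsilon$-stationary point on all instances satisfying Assumption 1. This holds even if the erasures are known in advance, and hence under Assumption 3.*

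**Effect of the Degree.** With uniform weights on a $k$-regular graph, $\nu\le1/k$. The product $q\sqrt\chi$ is then divided by $\Omega(\min\{\sqrt k,\sqrt\chi,q\})$. On a plain ring there is no gain.

**Quantization Level.** Theorem 2 of [31] requires $s>\sqrt d\,\chi\|I-W\|_{\rm op}$. Theorem 3 allows every $s\ge1$.

## 6 Comparison

This paper is theoretical, so we compare guarantees. The tables list rounds divided by $L\Delta/\varepsilon^2$, without start-up costs. Server-based methods are given a free downlink.

| AR paradigm | Cost | Restriction |
|---|---|---|
| Quantized-PR-SGD [31] | $qKB+(q-1)\kappa^2/(M\varepsilon^2)$ | large $N$ |
| SCALLION [12] | $q(1+B)$ | |
| NEOLITHIC [11] | $B+\tilde O(q)$ | |
| MARINA, DASHA [9,29] | $1+q/\sqrt M$ | $\sigma=0$ |
| Shadowheart SGD [28] | $1+B+\sqrt{qB}+q/M$ | $\kappa=0$ |
| M4 [5] | $1+B+(q^2B)^{1/3}+q/\sqrt M$ | |
| **Algorithm 1** | $1+B+\sqrt{qB}+q\sqrt H/M$ | |

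Since $\sqrt{qB}\le\max\{B,(q^2B)^{1/3}\}$, our cost never has larger order than that of M4. Both improvements can be polynomial:

- For $q=M$ and $B=1$, our cost is $O(M^{1/2})$ for every $\kappa$, against $M^{2/3}$ for M4.
- For $q=M$, $\sigma=0$ and $\kappa=M^{1/4}\varepsilon$, our cost is $O(M^{1/4})$. Every other applicable row is $\Omega(M^{1/2})$.

| Gossip paradigm, $\sigma=0$ | Cost, up to logarithms |
|---|---|
| MoTEF [14] | $q\chi^3$ |
| CED-EF [1] | $q\chi^2$ |
| Averaging by [16] | $q+\chi+q\chi\nu$ |
| Averaging by [25] with [11] | $q\sqrt\chi$ |
| **Algorithm 2** (Assumption 3) | $q+\sqrt\chi+q\sqrt{\chi\nu}$ |

For example, join each worker on a ring to its $\sqrt M$ nearest workers with uniform weights, and let $q=\sqrt M$. Then $\chi=\Theta(M)$ and $\nu=\Theta(M^{-1/2})$. Our cost is $\tilde O(M^{3/4})$, and every other row is $\Omega(M)$.

## 7 Conclusion

We have determined the high-accuracy round complexity of quantized non-convex learning in the AR paradigm up to a constant. In the Gossip paradigm with shared seeds, we have determined it up to logarithms for the worst networks with given $\chi$ and $\nu$, when $\chi\nu\ge4$.

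Three questions remain open. The AR bounds may differ when $\varepsilon/(2\sqrt M)<\kappa<C\varepsilon$ and $\Lambda_1\ll\Lambda$. We have no matching Gossip bound for $\chi\nu<4$. Finally, our lower bounds concern the worst compressor satisfying (3), in high dimension, and a method tailored to one quantizer may do better.

## A Supplementary Materials: Proofs

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 1

Let $e_i=v-z_i$. By (3),

$$\mathbb E[e_{i+1}\mid e_i]=(1-1/q)e_i,\qquad\mathbb E[\|e_{i+1}\|^2\mid e_i]\le(1-1/q)\|e_i\|^2.$$

Put $p=(1-1/q)^r\le e^{-r/q}$. Then $z_r$ has mean $(1-p)v$ and variance at most $(p-p^2)\|v\|^2$. Hence $Q^{[r]}(v)$ is unbiased, with variance at most $\frac p{1-p}\|v\|^2\le w_r\|v\|^2$. ∎

### A.2 Proof of Theorem 1 in AR Paradigm

All second moments below are finite, by induction on $t$. Write

$$G_t=\mathbb E\|\nabla F(x_t)\|^2,\quad D_t=L^2\mathbb E\|x_{t+1}-x_t\|^2,\quad G=\sum_{t=1}^TG_t,\quad D=\sum_{t=1}^TD_t.$$

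We start with a standard descent inequality [17].

**Lemma 3.** *If $x_1=0$ and $x_{t+1}=x_t-g_t/(2L)$, then*

$$G+2D\le4L\Delta+\sum_{t=1}^T\mathbb E\|g_t-\nabla F(x_t)\|^2.$$

*Proof.* Smoothness gives

$$\begin{aligned}4L\big(F(x_{t+1})-F(x_t)\big)&\le-2\langle\nabla F(x_t),g_t\rangle+\tfrac12\|g_t\|^2\\&=\|g_t-\nabla F(x_t)\|^2-\|\nabla F(x_t)\|^2-\tfrac12\|g_t\|^2.\end{aligned}$$

Take expectations and sum, using $\frac12\mathbb E\|g_t\|^2=2D_t$. ∎

Put $w=q/R$ and $v=\sigma^2/(KR)$. Then $a=2w/M\le1/4$ and $b\le1/2$. Define $e_t^{(m)}=c_t^{(m)}-h_t^{(m)}$ and $y_t^{(m)}=\nabla F_m(x_t)-h_{t-1}^{(m)}$. Let $V_t$, $S_t$ and $P_t$ be the averages over $m$ of $\mathbb E\|e_t^{(m)}\|^2$, $\mathbb E\|y_t^{(m)}\|^2$ and $\mathbb E\|r_t^{(m)}\|^2$, respectively.

**Lemma 4.** *We have $S_t\le P_t$, and $P:=\sum_{t=1}^TP_t\le2Tv+D/a$.*

*Proof.* Drop the superscript, and let $\zeta_t=u_t-\nabla F_m(x_t)$. Given the past, $\zeta_t$ has mean zero and variance at most $v$. Since $r_t=y_t+\zeta_t$, we get $S_t\le P_t\le S_t+v$. Moreover,

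$$y_{t+1}=\big[(1-b)y_t-b\zeta_t\big]+\big[\nabla F_m(x_{t+1})-\nabla F_m(x_t)\big].$$

Young's inequality with weights $1/(1-b)$ and $1/b$ gives

$$S_{t+1}\le(1-b)S_t+\frac{b^2v}{1-b}+\frac{D_t}b\le(1-b)S_t+bv+\frac{D_t}b.$$

As $S_1\le v$, it follows that $S_t\le v+\sum_{i<t}(1-b)^{t-1-i}D_i/b$. Summing gives $\sum_tS_t\le Tv+D/b^2$. ∎

**Lemma 5.** *We have $\mathbb E\|\frac1M\sum_me_t^{(m)}\|^2=V_t/M$, and*

$$\sum_{t=0}^{T-1}V_t\le ML\Delta+T(w_{R_0}\kappa^2+wv)+3wP+4(1-\vartheta)wa(T\kappa^2+G).$$

*Proof.* The updates give $e_t^{(m)}=(1-a)e_{t-1}^{(m)}+\omega_t^{(m)}$, where $\omega_t^{(m)}$ is the quantization error of $s_t^{(m)}$. Given the past and the quantizer inputs, these errors are centred and independent across workers. The same holds for the $e_0^{(m)}$. By induction, $\mathbb E\langle e_t^{(m)},e_t^{(j)}\rangle=0$ for $m\ne j$, which proves the first claim.

By Lemma 1 and $b^2=a$,

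$$V_t\le(1-a)^2V_{t-1}+2waP_t+\frac{2wa^2}M\sum_m\mathbb E\|h_{t-1}^{(m)}-\vartheta c_{t-1}^{(m)}\|^2.$$

If $\vartheta=1$, the last term equals $2wa^2V_{t-1}$, and $2wa=4w^2/M\le4/9\le1-a$. If $\vartheta=0$, it is at most $4wa^2(S_t+\kappa^2+G_t)$. In both cases,

$$V_t\le(1-a)V_{t-1}+3waP_t+4(1-\vartheta)wa^2(\kappa^2+G_t).$$

Unrolling this recursion yields

$$\sum_{t=0}^{T-1}V_t\le V_0\min\{T,1/a\}+3wP+4(1-\vartheta)wa(T\kappa^2+G).$$

Finally, $\|\nabla F(x_1)\|^2\le2L\Delta$ and $w_{R_0}\le w$, so $V_0\le w_{R_0}\kappa^2+wv+2wL\Delta$. Multiply the first two terms by $T$ and the last by $1/a=M/(2w)$. ∎

**Main Proof of Theorem 1.** We have

$$g_t-\nabla F(x_t)=\frac1M\sum_m\Big[e_{t-1}^{(m)}+\zeta_t^{(m)}+\big(p_t^{(m)}-r_t^{(m)}\big)\Big].$$

The second and third terms are each centred given what precedes them, and conditionally independent across workers. Hence

$$\mathbb E\|g_t-\nabla F(x_t)\|^2\le(V_{t-1}+v+wP_t)/M.$$

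Lemmas 3–5 and $a=2w/M$ now give

$$G+2D\le5L\Delta+\frac TM\big(w_{R_0}\kappa^2+v+9wv\big)+2D+2(1-\vartheta)a^2(T\kappa^2+G).$$

The terms $2D$ cancel, and $2a^2\le1/8$. Move the multiple of $G$ to the left, divide by $7T/8$, and substitute $a$, $w$ and $v$. This gives (4). ∎

**Proof of Corollary 1.** Take

$$T=\lceil30L\Delta/\varepsilon^2\rceil,\qquad R=\lceil10\Lambda\rceil,\qquad R_0=R+\big\lceil q\ln\big(1+10\kappa^2/(M\varepsilon^2)\big)\big\rceil.$$

If $H=M$, then $\vartheta=1$. Otherwise $R\ge10q\kappa/(M\varepsilon)$. The five terms of (4) are therefore at most $0.2$, $0.2$, $0.11$, $0.1$ and $0.2$ times $\varepsilon^2$. This proves (5).

For the second claim, worker 1 uses batches of $1+\lfloor4\sigma^2/\varepsilon^2\rfloor$ samples. Its gradient estimate has mean squared error at most $M\kappa^2+\varepsilon^2/4\le\varepsilon^2/2$. By Lemma 3, $\lceil8L\Delta/\varepsilon^2\rceil$ steps suffice. ∎

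### A.3 Proof of Theorem 2 in AR Paradigm

Fix $T\ge1$ and positive weights $\pi_1,\dots,\pi_n$ with sum 1. Split $x$ into blocks $x_{[1]},\dots,x_{[T+1]}$, called *levels*. Each level has $n$ sub-blocks of dimension $d_0$. The *share* $u_{j,i}$ is a uniformly random standard basis vector of sub-block $i$ of level $j$. All shares are independent. Put

$$u_j=\sum_i\sqrt{\pi_i}\,u_{j,i},\qquad y_j=\frac{x_{[j]}}{\sqrt{1+\|x_{[j]}\|^2}},\qquad z_j=\langle u_j,y_j\rangle\in(-1,1).$$

Fix a smooth nondecreasing $\Psi$ that equals 0 on $(-\infty,0.9]$ and 1 on $[0.95,\infty)$. Let $\psi_0=1$, $\psi_j=\Psi(z_j)$ and $\gamma_j=\psi_{j-1}\prod_{k=j}^{T+1}(1-\psi_k)$. Define

$$F(x)=\tfrac12\|x\|^2-250\sum_{j=1}^{T+1}\psi_{j-1}(1+z_j),$$

$$f_i(x)=F(x)-250\sum_{j=1}^{T+1}\gamma_j\Big\langle\frac{u_{j,i}}{\sqrt{\pi_i}}-u_j,\ y_j\Big\rangle.$$

Let $f_i^j$ be obtained from $f_i$ by replacing $\psi_k$ with 0 for all $k\ge j$.

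**Lemma 6.** *There is a universal constant $C_0\ge1$ such that:*

1. *$\sum_i\pi_if_i=F$ and $F(0)-\inf F\le500(T+1)$.*
2. *$F$ is $C_0$-smooth, $f_i$ is $(C_0/\sqrt{\pi_i})$-smooth, and $\sum_i\pi_i\|\nabla f_i-\nabla F\|^2\le C_0^2(n-1)$.*
3. *If $z_{T+1}\le0.95$, then $\|\nabla F(x)\|\ge1/40$.*
4. *The function $f_i^j$ involves only $u_{j,i}$ and the shares of levels below $j$. It equals $f_i$ near every point at which $z_k<0.9$ for all $k\ge j$.*

*Proof.* (1) Use $\sum_i\pi_iu_{j,i}/\sqrt{\pi_i}=u_j$, $F(0)\le0$ and $F\ge-500(T+1)$.

(2) For a unit vector $p$, the map $x_{[j]}\mapsto\langle p,y_j\rangle$ has gradient norm at most 1 and Hessian operator norm at most 6. Different levels use different variables. By the chain rule, a function of at most two such quantities per level is $O(1)$-smooth if its partial derivatives and its Hessian operator norm are $O(1)$. This applies to the sum in $F$, whose Hessian in $z$ is tridiagonal with bounded entries.

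Since $\|u_{j,i}/\sqrt{\pi_i}-u_j\|^2=1/\pi_i-1$, we can write

$$f_i-F=-250\sqrt{1/\pi_i-1}\;\Pi(z,a),\qquad\Pi(z,a)=\sum_j\gamma_ja_j,$$

where $a_j=\langle p_j,y_j\rangle$ for unit vectors $p_j$. It suffices to bound the gradient norm and Hessian operator norm of $\Pi$ by constants when $\|a\|_\infty\le1$.

Consider independent trials $0,\dots,T+1$ with success probabilities $\psi_k$, and let $\iota$ be the last success. Then $\Pi=\mathbb Ea_{\iota+1}$, with $a_{T+2}=0$. In particular $\|\nabla_a\Pi\|\le1$. Trial $k$ matters only when all later trials fail. Hence, for $k<l$,

$$|\partial_{z_k}\Pi|\le2\Psi'(z_k)\prod_{t>k}(1-\psi_t),\qquad|\partial_{z_k}\partial_{z_l}\Pi|\le2\Psi'(z_k)\Psi'(z_l)\prod_{t>k,\,t\ne l}(1-\psi_t).$$

As $\Psi\ge0$, we have $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. The square of the first bound is thus at most a constant times the probability that $k$ is the last success. The square of the second is at most a constant times the probability that $k,l$ are the last two successes. Each family of events is disjoint. So $\nabla_z\Pi$ and the off-diagonal part of $\nabla_z^2\Pi$ have bounded Euclidean and Frobenius norms.

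The diagonal entries of $\nabla_z^2\Pi$ are at most $2\|\Psi''\|_\infty$ in absolute value. Since $\Pi$ is linear in $a$, we have $\nabla_a^2\Pi=0$. The mixed block maps a unit vector $a'$ to $\nabla_z\Pi(z,a')$, which is bounded. The claims follow, using $\sum_i\pi_i(1/\pi_i-1)=n-1$.

(3) Let $j$ be the first level with $z_j\le0.95$, so that $\psi_{j-1}=1$. Drop the index $j$ and put $s=\sqrt{1+\|x_{[j]}\|^2}$. Since $\Psi'\ge0$, block $j$ of the gradient is

$$g=sy-\frac\alpha s(u-zy)\qquad\text{for some }\alpha\ge250.$$

Using $\|y\|^2=1-s^{-2}$, we get

$$\langle g,y-u\rangle=s(\|y\|^2-z)+\frac\alpha s\Big(1-z^2-\frac z{s^2}\Big).$$

If $z<-0.95$, this is at least $0.95$. Otherwise $s^{-2}\le1-z^2$ shows that the last bracket is at least $(1-0.95^2)\cdot0.05>1/250$. The whole expression is then at least $s(1-z)\ge0.05$. As $\|y-u\|\le2$, we obtain $\|g\|\ge1/40$.

(4) After the replacement, all summands with index above $j$ vanish, and $\gamma_j=\psi_{j-1}$. The two summands with index $j$ add up to $-250\psi_{j-1}(1+\langle u_{j,i},y_j\rangle/\sqrt{\pi_i})$. The earlier summands involve only lower levels. The last claim holds because $\Psi$ vanishes below $0.9$. ∎

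**Tracking the shares.** Suppose that each query returns $\nabla f_i$ for an index $i$ that is independent of the shares and of the algorithm. View a round as $K$ query steps followed by one exchange step. We may assume that all workers query in each query step. Assign to each worker a set of *held* shares, initially empty. Its *frontier* is its first incomplete level. The sets evolve as follows.

- A query with index $i$ at frontier $j$ adds $u_{j,i}$.
- A *delivered* (non-erased) message adds the sender's set, as it was before the exchange, to each neighbour's set.
- After each step, a worker whose shares of a level have total weight above $3/4$ receives that whole level.

Which shares are held depends only on the indices and the erasures. By induction, no worker holds a share beyond its frontier. *Phase $j$* consists of the steps at whose start the largest frontier is $j$. No share of level $j$ is held when phase $j$ begins.

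**Lemma 7.** *On any graph, suppose that phase $T$ ends within $N$ rounds with probability at most $1/4$. If $d_0$ is large enough in terms of $M,K,N,T$, then for every algorithm some choice of shares gives $\Pr(\|\nabla F(\hat x)\|\ge1/40)\ge1/2$.*

*Proof.* Condition on the indices, the erasures and the algorithm's randomness, and suppose that phase $T$ does not end. Consider a modified run in which a query at frontier $j$ with index $i$ returns $\nabla f_i^j$. By Lemma 6(4) and induction, each worker's state in this run is a function of the shares it holds. It is therefore independent of all other shares.

Take a query at frontier $j$ and a level $k\ge j$. The held shares contribute at most $\sqrt{3/4}<0.87$ to $z_k$. By Cauchy–Schwarz, the square of the remaining contribution is at most

$$\sum_{i:\ u_{k,i}\text{ not held}}\langle u_{k,i},y_k\rangle^2,$$

which has mean at most $1/d_0$. Markov's inequality gives $\Pr(z_k\ge0.9)\le1200/d_0$. The same bound holds for $z_{T+1}$ at the output, because nobody holds a share of level $T+1$.

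Take $d_0\ge4800(MKN+1)(T+1)$. With probability at least $3/4$, none of these events occurs. In that case Lemma 6(4) shows, query by query, that the true and modified runs coincide. Lemma 6(3) then gives $\|\nabla F(\hat x)\|\ge1/40$. The overall probability is at least $9/16$. Averaging over the shares completes the proof. ∎

**Scaling.** Given $\ell>0$, replace each function $f$ by $\ell\lambda^2f(x/\lambda)$, where $\lambda=80\varepsilon/\ell$. Gradients scale by $80\varepsilon$ and smoothness constants by $\ell$. Choose

$$T+1=\Big\lfloor\frac{\ell\Delta}{500(80\varepsilon)^2}\Big\rfloor,$$

so that the gap is at most $\Delta$. For the values of $\ell$ below, the hypothesis on $L\Delta$ ensures $T\ge1$, and hence $T=\Theta(\ell\Delta/\varepsilon^2)$. The conclusion of Lemma 7 now implies $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$. A successful algorithm can therefore exist only if phase $T$ ends with probability above $1/4$. Put $C_1=80C_0$.

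**Main Proof of Theorem 2.** We may assume that $N$ is at most the claimed bound, which fixes the dimension. Let $s_j$ be the number of messages delivered in phase $j$, counting each broadcast once.

Consider a worker that ends phase $j$. Each level-$j$ share that it holds before receiving the whole level came from a query in this phase. That query was made by the worker itself or by the sender of a delivered message. Hence:

$(*)$ The distinct indices queried in phase $j$ by some set of at most $\min\{M,1+s_j\}$ workers have total weight above $3/4$.

By Markov's inequality, at most $4MN/q$ messages are delivered with probability at least $3/4$. For a successful algorithm there is thus an outcome in which $T$ phases end and

$$\sum_{j\le T}s_j\le4MN/q.\tag{7}$$

*Noise.* Let $n=1+\lfloor\sigma^2/(C_1\varepsilon)^2\rfloor$, $\pi_i=1/n$ and $\ell=L/C_0$. Every query draws a uniform index. Then $F_m=F$ for all $m$, and Assumption 1 holds by Lemma 6.

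Put $t=N/T$. By (7), some phase has at most $3Kt$ query steps, at most $3t$ exchange steps and $s_j\le12Mt/q$. Indeed, each condition fails in fewer than $T/3$ phases.

If $s_j=0$, then $(*)$ gives $3Kt>3n/4$, so $t=\Omega(\Lambda_1)$. If $s_j\ge1$, then $t\ge1/3$ and $t\ge q/(12M)$. In this case $(*)$ also gives

$$3Kt\cdot M>\frac{3n}4,\qquad3Kt\cdot\frac{24Mt}q>\frac{3n}4.$$

With $\Lambda_0=1+B+\sqrt{qB}+q/M$, we conclude that

$$N=\Omega\big(\min\{\Lambda_0,\Lambda_1\}L\Delta/\varepsilon^2\big).\tag{8}$$

If $\kappa<C_1\varepsilon$, then $\Lambda=\Theta(\Lambda_0)$ and the theorem follows.

*Heterogeneity.* Now let $\kappa\ge C_1\varepsilon$, and choose an integer $n$ with

$$2\le n\le\min\{M,\,1+\kappa^2/(C_1\varepsilon)^2\}.$$

Split the workers into $n$ groups whose sizes differ by at most one. Let $\pi_i$ be the fraction of workers in group $i$, so that $1/(2n)\le\pi_i\le\min\{2/3,2/n\}$. Group $i$ has objective $f_i$ and exact gradients. With $\ell=L/(C_0\sqrt{2n})$, Assumption 1 holds and $T=\Theta(L\Delta/(\sqrt n\,\varepsilon^2))$.

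Each worker now uses a single index. So $(*)$ forces $s_j\ge1$ and $2(1+s_j)/n>3/4$, which give $s_j>3n/16$. Every phase contains an exchange, so $N\ge T$. By (7), also $N\ge3nqT/(64M)$. Taking first $n=2$ and then the largest allowed $n=\Theta(H)$ gives

$$N=\Omega\big((1+q\sqrt H/M)L\Delta/\varepsilon^2\big).\tag{9}$$

If $\Lambda_0\le\Lambda_1$, then (8) and (9) together give $\Omega(\Lambda L\Delta/\varepsilon^2)$. Otherwise the same conclusion follows from

$$B+\sqrt{qB}\le2MB+q/M\le2\Lambda_1+q/M.\qquad∎$$

### A.4 Proof of Theorem 3 in Gossip Paradigm

**Proof of Lemma 2.** Under Assumption 3(b), take $\mathsf D=Sv-Sv'$. So assume (a). The sender first transmits $\|v\|$. If $v=0$, the receiver outputs $-v'$.

Otherwise, draw from the shared source fresh independent standard Gaussian vectors $g',g'',g_1,\dots,g_d$ and uniform phases $\varphi_1,\dots,\varphi_d\in[0,2\pi)$. Let $J=\lceil\log_4(1/\eta)\rceil$ and $\mathcal T=\{2^{-j}\|v\|:0\le j\le J\}$. For $t\in\mathcal T$, define $\Phi_t\in\mathbb R^d$ by

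$$(\Phi_t)_i=\cos(\langle g_i,v\rangle/t+\varphi_i).$$

The sender broadcasts $\langle g',v\rangle$, $\langle g'',v\rangle$, $Q(v)$ and all $Q(\Phi_t)$. The total is $J+5$ rounds. The receiver can form $Z_\infty=Q(v)-v'$ and

$$Z_t=-\frac{2t}d\sum_{i=1}^dg_i\sin(\langle g_i,v'\rangle/t+\varphi_i)\,Q(\Phi_t)_i.$$

Let $u=v-v'$. We use the identities

$$\mathbb E_\varphi[-2\sin(\alpha'+\varphi)\cos(\alpha+\varphi)]=\sin(\alpha-\alpha'),\qquad\mathbb E[g\sin\langle g,y\rangle]=ye^{-\|y\|^2/2}.$$

They give $\mathbb EZ_t=u\exp(-\|u\|^2/(2t^2))$, which also holds for $t=\infty$.

The operator norm of a $d\times d$ standard Gaussian matrix has mean at most $2\sqrt d$ (Gordon's inequality) and variance at most 1 (the Gaussian Poincaré inequality). Its second moment is thus at most $5d$. Since $\|\Phi_t\|^2\le d$, we obtain

$$\mathbb E\|Z_t\|^2\le20qt^2\quad(t\in\mathcal T),\qquad\mathbb E\|Z_\infty\|^2\le\|u\|^2+q\|v\|^2.$$

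The receiver knows $s=|\langle g',u\rangle|$ and $\langle g'',u\rangle$. If $s=0$, it outputs 0, which is correct almost surely. Otherwise it takes the smallest $t\in\mathcal T\cup\{\infty\}$ with $t\ge s$ and outputs

$$\mathsf D=e\cdot\cos\Big(\langle g'',u\rangle\sqrt{s^{-2}-t^{-2}}\Big)Z_t.$$

Given $g'$, the cosine is independent of $Z_t$ and has mean $\exp(-\|u\|^2(s^{-2}-t^{-2})/2)$. Also, $s/\|u\|$ is the absolute value of a standard normal variable. Therefore

$$\mathbb E\mathsf D=e\,u\;\mathbb E\exp\Big(-\frac{\|u\|^2}{2s^2}\Big)=e\,u\sqrt{\frac2\pi}\int_0^\infty e^{-(x^2+x^{-2})/2}\,dx=u,$$

because the integral equals $e^{-1}\sqrt{\pi/2}$.

If $t$ is finite, then $t^2\le4s^2+\eta\|v\|^2$. If $t=\infty$, then $\|v\|<s$. As $\mathbb Es^2=\|u\|^2$, we get

$$\mathbb E\|\mathsf D\|^2\le e^2\big(81q\|u\|^2+20q\eta\|v\|^2\big)\le600q(\|u\|^2+\eta\|v\|^2).\qquad∎$$

**Lemma 8.** *Solve$(Y)$ uses $O(\Gamma\log(2\chi))$ rounds. Its output $\hat Z$ satisfies*

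$$\mathbb E\|\hat Z-A^{-1}Y\|_A^2\le\tfrac12\|A^{-1}Y\|_A^2.$$

*Proof.* Note that $\mu I\preceq A\preceq2I$ and $\beta,\theta,\tau\le1/2$. Put $Z^*=A^{-1}Y$, $\phi(U)=\frac12\|U-Z^*\|_A^2$ and $\phi_0=\phi(0)$.

*Errors.* By Lemma 2, $\hat G$ has conditional mean $\nabla:=AX-Y=\nabla\phi(X)$. For a fixed receiver, the decoding errors of different senders are independent. The conditional variance $V$ of $\hat G$ therefore satisfies

$$V\le600q\nu\sum_m\sum_{j\ne m}W_{mj}\big(\|E^{(j)}-E^{(m)}\|^2+\mu\|E^{(j)}\|^2\big)\le\ell\|X-C\|_A^2.\tag{10}$$

Here we used $\sum_{m,j}W_{mj}\|E^{(j)}-E^{(m)}\|^2=2\langle E,(I-W)E\rangle$.

Next, $w_r\le\mu\tau/32$ and $\mu\|U\|^2\le\|U\|_A^2\le4(\phi(U)+\phi_0)$. So Lemma 1 gives, for every $U$,

$$\tfrac12\mathbb E\|Q^{[r]}(U)-U\|_A^2\le w_r\|U\|^2\le\tfrac\tau8\big(\phi(U)+\phi_0\big).\tag{11}$$

*One step.* Let $d_k=\frac{\tau^2}{2\beta}\|Z_k-Z^*\|^2$. Given everything before the decoding,

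$$\mathbb E\phi(P_{k+1})\le\phi(X)-\beta\|\nabla\|^2+\tfrac\beta2(\|\nabla\|^2+V),$$

$$\mathbb Ed_{k+1}=d_k-\tau\langle\nabla,Z_k-Z^*\rangle+\tfrac\beta2(\|\nabla\|^2+V).$$

We add these and use three facts:

- $-\tau(Z_k-Z^*)=\tau(Z^*-X)+\theta(\tilde P-X)+(1-\tau-\theta)(P_k-X)$.
- $\phi(X)+\langle\nabla,U-X\rangle=\phi(U)-\frac12\|U-X\|_A^2$ for every $U$.
- $\beta V\le\frac\theta2\big(\|X-\tilde P\|_A^2+\|C-\tilde P\|_A^2\big)$, by (10).

The terms $\|X-\tilde P\|_A^2$ cancel, leaving

$$\mathbb E[\phi(P_{k+1})+d_{k+1}]\le(1-\tau-\theta)\phi(P_k)+\theta\phi(\tilde P)+d_k+\tfrac\theta2\|C-\tilde P\|_A^2.$$

*Summation.* Let $\Sigma=\sum_{k=1}^S\mathbb E\phi(P_k)$. By convexity, the sum of $\mathbb E\phi(\tilde P)$ over all steps is at most $n\phi_0+\Sigma$. Also $d_0\le\tau^2\phi_0/(\beta\mu)\le h\phi_0$. Summing and applying (11) gives

$$\tau\Sigma\le2h\phi_0+\frac\tau{16}(\Sigma+n\phi_0+S\phi_0).$$

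Since $S\ge n$ and $S\ge16h/\tau$, we get $\Sigma/S\le\frac4{15}\phi_0$. By convexity, unbiasedness and (11),

$$\mathbb E\phi(\hat Z)\le\Big(\frac4{15}+\frac1{16}\cdot\frac{19}{15}\Big)\phi_0\le\frac{\phi_0}2.$$

*Rounds.* We have $h=O(q)$ and $h/\beta=2+8\ell+4n\ell=O(1+q^2\nu)$. Hence $S=O\big(n+h+\sqrt{h/(\beta\mu)}\big)=O(\Gamma)$.

If $\ell\le1$, then $h\beta\ge1/10$. Otherwise $h\beta\ge4n\ell\beta^2\ge n/(25\ell)\ge1/30000$. Thus $\tau=\Omega(\sqrt\mu)$ and $r=O(q\log(2\chi))$. There are $S$ decodings of $O(\log(2\chi))$ rounds each, and $S/n$ broadcasts of $r$ rounds each. ∎

**Lemma 9.** *Let $\delta\le1/2$. Average$(Y)$ uses $O(\Gamma\log^3(\chi/\delta))$ rounds. Its output $Y'$ satisfies $\bar Y'=\bar Y$ and $\mathbb E\|Y'_\perp\|^2\le\delta\|Y\|^2$.*

*Proof.* The round count follows from Lemma 8. The mean is preserved because the columns of $I-W$ sum to zero.

Consider one outer repetition. Each call of Solve halves the expected squared $A$-norm error of $Z$, which starts at $\|A^{-1}Y\|_A^2\le\chi\|Y\|^2$. So the inner loop ends with $\mathbb E\|Z-A^{-1}Y\|_A^2\le\delta\|Y\|^2/32$. The new matrix is

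$$Y^+=\mu A^{-1}Y-(I-W)(Z-A^{-1}Y).$$

The operator $\mu A^{-1}$ fixes $\bar Y$ and has norm at most $1/2$ on matrices with zero mean row. Also $(I-W)^2\preceq2A$. Hence

$$\mathbb E\|Y^+_\perp\|^2\le\tfrac12\|Y_\perp\|^2+\tfrac\delta8\|Y\|^2\le\tfrac58\|Y_\perp\|^2+\tfrac\delta8\|\bar Y\|^2.$$

Iterating gives $\mathbb E\|Y'_\perp\|^2\le\delta\|Y_\perp\|^2+\frac\delta3\|\bar Y\|^2$. ∎

**Main Proof of Theorem 3.** By Lemma 9, $\bar x_{t+1}=\bar x_t-\bar u_t/(2L)$. Define $G_t$, $G$ and $D$ as in A.2 for the sequence $\bar x_t$. Put

$$v=\frac{\sigma^2}{KR},\qquad\Xi_t=\frac{L^2}M\mathbb E\|(X_t)_\perp\|^2,\qquad\Xi=\sum_{t=1}^T\Xi_t.$$

Independence and smoothness give $\mathbb E\|\bar u_t-\nabla F(\bar x_t)\|^2\le v/M+\Xi_t$. So Lemma 3 yields

$$G+2D\le4L\Delta+Tv/M+\Xi.\tag{12}$$

We have $L^2\mathbb E\|\bar x_t\|^2\le TD$ and $\frac1M\mathbb E\|U_t\|^2\le v+2\Xi_t+2\kappa^2+2G_t$. By Lemma 9,

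$$\Xi_{t+1}\le\delta\big(3\Xi_t+2TD+v/2+\kappa^2+G_t\big).$$

Sum over $t$, using $\Xi_1=0$ and $3\delta\le1/2$. This gives

$$\Xi\le\delta(4T^2D+Tv+2T\kappa^2+2G)\le D+Tv/M+2\delta T\kappa^2+G/3.$$

Substituting into (12) proves (6). The round count follows from Lemma 9. ∎

**Proof of Corollary 2.** The chosen $\delta$ is admissible, and each term of (6) is at most $\varepsilon^2/3$. ∎

### A.5 Proof of Theorem 4 in Gossip Paradigm

The proof of (8) applies on every graph and needs only $L\Delta\ge C\varepsilon^2$. Since $\min\{\Lambda_0,\Lambda_1\}\ge B$, it supplies the term $B$. Lemma 7 conditions on all erasures, so they may be known in advance.

For $\alpha\in\{\nu_0,1/4\}$, put $J=4\lfloor\sqrt{\alpha\chi_0}/2\rfloor$. Then $\sqrt{\alpha\chi_0}\le J\le2\sqrt{\alpha\chi_0}$. Let $P=I-\alpha\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $J$ vertices. The eigenvalues of $P$ lie in $[0,1]$, and its gap is

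$$4\alpha\sin^2\frac\pi{2J}\ge\frac{4\alpha}{J^2}\ge\frac1{\chi_0}.$$

Let $W=P\otimes\frac1k\mathbf 1_k\mathbf 1_k^\top$, a network with $J$ layers of $k$ workers. We use either $(\alpha,k)=(\nu_0,1)$ or $(\alpha,k)=(1/4,\lceil1/\nu_0\rceil)$. In both cases $\chi\le\chi_0$ and $\nu\le\nu_0$.

Use the scaled functions of A.3 with $n=4$, $\pi_i=1/4$ and $\ell=L/(2C_0)$. Give $f_i$, with exact gradients, to the $i$-th quarter of the layers. Assumption 1 holds when $\kappa\ge2C_1\varepsilon$, and $T=\Theta(L\Delta/\varepsilon^2)$. A phase now ends only when some worker holds all four shares of its level.

During phase $j$, define two pointers:

- The first is the largest of $J/4$ and the layers that contain a holder of $u_{j,1}$.
- The second is the smallest of $3J/4+1$ and the layers that contain a holder of $u_{j,4}$.

They start more than $J/2$ apart and must meet or cross for the phase to end. Queries do not move them. An exchange moves each pointer by at most one layer, and only if a message from its current layer is delivered. Ending $T$ phases therefore takes at least $TJ/2$ moves.

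For $(\alpha,k)=(1/4,\lceil1/\nu_0\rceil)$, there are at most two moves per round. Lemma 7 then gives $N\ge TJ/4=\Omega(T\sqrt{\chi_0})$.

For $(\alpha,k)=(\nu_0,1)$, the pointers before an exchange depend only on earlier erasures. The expected number of moves in $N$ rounds is thus at most $2N/q$. If $N\le qTJ/16$, Markov's inequality shows that phase $T$ ends with probability at most $1/4$. Lemma 7 gives $N=\Omega(Tq\sqrt{\chi_0\nu_0})$.

Choose the network with the larger bound. Since $q\le q\sqrt{\chi_0\nu_0}$, the theorem follows. ∎
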